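# How Far Autoregression Can Reverse Tail Surprise: Asymptotically Sharp Bounds from Vocabulary Size and Varentropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A language-model response can be scored by averaging its $k$ largest token surprises or its $k$ largest token entropies. With fixed contexts, the first score has the larger expectation. Chen and Li showed by example that autoregression can reverse this order, and proved a pathwise bound on the discrepancy. We determine how large the expected reversal can be.

Consider $L>k$ tokens sampled without truncation from a vocabulary of size $V$, with expected total varentropy $\Sigma$. The best constant $C$ in the reversal bound $C\sqrt\Sigma/k$ has order $\sqrt{\min\{k,L-k,\log V\}}$. We find its leading coefficient whenever this minimum diverges. At tail fraction $\beta$, the constant given by the pathwise bound is asymptotically attained exactly when $(\log V)/L$ reaches the binary entropy of $\beta$. At fixed mean varentropy $\sigma^2\le1$, the worst reversal is asymptotic to $(\sigma/\beta)\sqrt{\log\log V/(2L)}$ as $V\to\infty$ with $\log\log V=o(L)$.

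Under truncated sampling, conditional mean surprise takes the place of entropy, and the picture changes. Top-10 sampling from eleven tokens, with very small varentropy, asymptotically attains the pathwise constant for the 10% tail.

## 1 Introduction

Tail-CRC [1] decides whether to submit an answer from its Tail NLL, the average of the largest tenth of its token surprises. Its white-box counterpart, Tail entropy, needs the whole next-token distribution. When tokens are sampled from that distribution, each surprise is a conditionally unbiased estimate of the corresponding entropy. Tail averaging is convex, so Tail NLL might be expected to be the more conservative score.

Chen and Li [1, Appendix A.6.6] prove this for fixed contexts. They also give a ten-step autoregressive model in which expected Tail entropy is the larger score. Their general control on such reversals is a pathwise inequality [1, Proposition A.2] that uses no property of sampling. For the 10% tail, it permits an expected reversal of about three standard deviations of token surprise at every response length. They show that the gap in the ordinary direction can persist as length grows, but do not determine whether the reversed gap can.

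**We show that the worst reversal is governed by the number of entropy levels a model can keep apart.** After seeing which tokens were less surprising than expected, a model can place its next entropy above or below the earlier ones. It can thereby search for a cutoff that has mostly such tokens above it. The cutoff carries at most the logarithm of the number of levels in information. Under untruncated sampling there are effectively at most $V$ levels, because small varentropy forces entropy close to the logarithm of an integer.

Our results are as follows.

- **The optimal constant under untruncated sampling.** Theorem 1 gives its order for all $1\le k<L$ and $V\ge2$, and its asymptotic value when $k$, $L-k$ and $V$ diverge. At fixed vocabulary and tail fraction, the pathwise bound improves in expectation by a factor of order $\sqrt L$, and by no more.
- **The worst reversal at a prescribed varentropy.** Theorem 2 gives its asymptotic value for a fixed tail fraction, mean varentropy at most one, and $L,V\to\infty$.
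- **An example that allows no improvement.** Theorem 3 asymptotically attains the pathwise constant with a fixed vocabulary and a fixed truncated decoder, at any rational tail fraction. Its varentropy is exponentially small in $L$, as Theorem 2 shows it must be.

## 2 Problem Formulation

**Generation.** A model generates tokens $Y_1,\dots,Y_L$ from a vocabulary of size $V\ge2$. The scored law $p_t$ and the sampling law $q_t$ are functions of the prefix. *Raw sampling* means $q_t=p_t$. *Truncated sampling* means that $q_t$ is $p_t$ conditioned on a nonempty set of its most probable tokens, whose size may depend on the prefix. Top-$w$ sampling fixes that size at $w$. Logarithms are natural.

Let $\mathbb E_{t-1}$ denote expectation given the prefix, and put

$$
\ell_t=-\log p_t(Y_t),\quad c_t=\mathbb E_{t-1}\ell_t,\quad \xi_t=\ell_t-c_t,\quad v_t=\mathbb E_{t-1}\xi_t^2,\quad \Sigma=\sum_{t=1}^L\mathbb Ev_t .
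$$

Under raw sampling, $c_t$ is the entropy $H(p_t)$ and $v_t$ is the varentropy of $p_t$. Truncation removes the largest surprises, so $0\le c_t\le H(p_t)\le\log V$ in both cases.

**Reversal.** Let $S_k(z)$ be the sum of the $k$ largest entries of $z$, and let $T_k=S_k/k$. For $1\le k<L$, define

$$
D_k=S_k(\mathbf c)-S_k(\boldsymbol\ell).
$$

The pathwise inequality of [1, Appendix A.6.5] states that

$$
|T_k(x+z)-T_k(x)-\bar z|\le\sqrt{1/k-1/L}\,\|z-\bar z\mathbf 1\|_2
$$

for all $x,z\in\mathbb R^L$. Taking $x=\mathbf c$ and $z=\boldsymbol\xi$, and then expectations, gives

$$
\mathbb ED_k\le\sqrt{k(L-k)/L}\;\sqrt\Sigma. \tag{1}
$$

**Target.** Let $C(k,L,V)$ be the least constant such that $\mathbb ED_k\le C\sqrt\Sigma$ for every raw-sampling model.

## 3 Tail Reversal: Bounds and Constructions

### 3.1 Why does the vocabulary limit reversal?

A general random variable can have any mean and arbitrarily small variance. The surprise of a discrete distribution cannot.

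**Proposition 1 (Varentropy between integer levels).** *Let a finite distribution have entropy $H$ and varentropy $v$. For every integer $j\ge1$,*

$$
v\ge(H-\log j)\bigl(\log(j+1)-H\bigr).
$$

*Proof.* See Appendix A.1.

This inequality lets us round the tail cutoff to one of $\log1,\dots,\log V$ at an expected cost of $3\sqrt\Sigma$. What remains is the selection bias of a cutoff with at most $V+1$ possible values.

To express that bias, let $g(x)=x(1-x)$ and let $h$ be the binary entropy. Call $(a,b)$ *admissible* if $0\le a<b<1-a$, and write

$$
d=g(b)-g(a),\qquad I=h(b)-h(a).
$$

For real $0<k<L$ and $\rho>0$, define

$$
\Phi_{k,L}(\rho)=\sup_{(a,b)\ \mathrm{admissible}}\ d\cdot\min\left\{\frac kb,\ \frac{L-k}{1-b},\ \frac\rho I\right\}. \tag{2}
$$

In the extremal models, the minimum in (2) is the number of noisy tokens, and a fraction $b$ of them end in the tail. Each spends information $I$ on moving the cutoff and contributes $\sqrt d$ standard deviations to the reversal.

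**Proposition 2 (The rate function).** *Put $\beta=k/L$.*

1. *$\frac14\min\{k,L-k,\rho\}\le\Phi_{k,L}(\rho)\le\min\{\rho/2,\ Lg(\beta)\}$.*
2. *$\Phi_{k,L}(\rho)=Lg(\beta)$ if and only if $\rho\ge Lh(\beta)$.*
3. *$\Phi_{k,L}(\rho)\sim\rho/2$ if $\rho=o(\min\{k,L-k\})$.*
4. *As a function of $(k,L-k,\rho)$, $\Phi$ is nondecreasing and homogeneous of degree one. Hence it is continuous, and $\Phi_{k,L}(\tau\rho)\le\tau\Phi_{k,L}(\rho)$ for $\tau\ge1$.*

*Proof.* See Appendix A.2.

### 3.2 The optimal constant under raw sampling

**Theorem 1 (Optimal reversal constant).** *For all $1\le k<L$ and $V\ge2$,*

$$
C(k,L,V)\le\sqrt{\Phi_{k,L}(\log(V+1))}+3. \tag{3}
$$

*Let $m=\min\{k,L-k,\log V\}$. Along every sequence with $m\to\infty$,*

$$
C(k,L,V)=(1+o(1))\sqrt{\Phi_{k,L}(\log V)}. \tag{4}
$$

*For all parameters, $C(k,L,V)/\sqrt m$ lies between two positive universal constants.*

*Proof.* Appendix A.3 proves the upper bound, and Appendices A.4 and A.5 construct matching models.

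When $1\ll\log V\ll\min\{k,L-k\}$, the constant is asymptotic to $\sqrt{(\log V)/2}$. Now suppose that $L\to\infty$, $k/L\to\beta\in(0,1)$ and $(\log V)/L\to R$. By Proposition 2, inequality (1) is asymptotically optimal exactly when $R\ge h(\beta)$.

The improvement is already visible at ordinary sizes. For $L=4096$, $k=410$ and $V=150{,}000$, the constant in (1) is about $19.2$, while (3) is below $5.5$.

The score in [1] uses a random span and a random tail size. The upper bound extends to both.

**Corollary 1 (Random answer spans).** *Under raw sampling, let the span consist of the positions $t\le L$ strictly between two stopping times, such as the end of thinking and the end-of-sequence token. Compute $D_r$ on this span, and let $D^*$ be its maximum over $r$ from zero to the span length. Then*

$$
\mathbb ED^*\le\left(\sqrt{\tfrac12\log(V+1)}+4\right)\sqrt\Sigma .
$$

*Proof.* See Appendix A.3.

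Since $D^*\ge0$, conditioning on a valid answer multiplies this bound by at most $1/P(\text{valid})$.

### 3.3 How large is the reversal at a given varentropy?

Using all $V$ levels requires very small varentropy. Noise of size $\sigma$ leaves room for only about $(\log V)/\sigma$ separated levels. Define

$$
N_*=\begin{cases}\min\{V,\ (\log V)/\sigma\}&\text{for raw sampling},\\ (\log V)/\sigma&\text{for truncated sampling}.\end{cases}
$$

In either class, let $\Delta$ be the supremum of $\mathbb E[T_k(\mathbf c)-T_k(\boldsymbol\ell)]$ over models with $\Sigma\le L\sigma^2$.

**Theorem 2 (Worst reversal at prescribed varentropy).** *For all $1\le k<L$, $V\ge2$ and $\sigma>0$,*

$$
\Delta\le\frac{\sigma\sqrt L}{k}\left(\sqrt{\Phi_{k,L}(\log(N_*+3))}+3\right). \tag{5}
$$

*If $L,V\to\infty$, $k/L\to\beta\in(0,1)$ and $0<\sigma\le1$, where $\sigma$ may vary, then*

$$
\Delta=(1+o(1))\frac{\sigma\sqrt L}{k}\sqrt{\Phi_{k,L}(\log N_*)}. \tag{6}
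$$

*If in addition $\sigma$ is fixed and $\log\log V=o(L)$, then in both classes*

$$
\Delta\sim\frac\sigma\beta\sqrt{\frac{\log\log V}{2L}}.
$$

*Proof.* Appendix A.3 proves (5), and Appendix A.5 proves (6). The last formula follows from Proposition 2.

### 3.4 What changes under truncated decoding?

Truncation shifts every retained surprise by minus the logarithm of the retained mass. That mass can vary continuously, so one discarded token supplies arbitrarily many levels.

**Theorem 3 (One discarded token attains the pathwise constant).** *Fix integers $1\le w_1<w$, and let $L\to\infty$ with $k/L\to w_1/w$. There are models on $w+1$ tokens, decoded by top-$w$ sampling, with $\Sigma>0$ and*

$$
\mathbb ED_k=(1-o(1))\sqrt{k(L-k)/L}\;\sqrt\Sigma .
$$

*Proof.* See Appendix A.5.

For the 10% tail, top-10 sampling from eleven tokens therefore gives

$$
\mathbb E[T_k(\mathbf c)-T_k(\boldsymbol\ell)]=(3-o(1))\sqrt{\Sigma/L}.
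$$

Under raw sampling from any fixed vocabulary, the coefficient is $O(L^{-1/2})$. In the examples, $\Sigma$ is exponentially small in $L$. By (5) and Proposition 2, this is necessary when the vocabulary is fixed.

## 4 Related Work

**Surprise and entropy scores.** The comparison, the pathwise bound and the first reversal example are due to Chen and Li [1]. They prove that their bound is sharp over deterministic vectors, whereas our question concerns expectations under a sampling process. Both papers use the variational formula for tail averages [2].

**Uniform laws under dependence.** Bisection shows that thresholds do not obey a uniform martingale law of large numbers [3]. This is the qualitative mechanism behind Theorem 3. Mineiro and Howard [4] obtain distribution-function bands whose width depends logarithmically on a smoothness parameter. For variables confined to an interval of length $\Lambda$, sequential bounds for Lipschitz functions [3, 5] give $\mathbb ED_k=O(\Lambda\sqrt L)$. Our bounds scale with $\sqrt\Sigma$, need neither bounded surprise nor smoothness, and have optimal leading constants.

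**Feedback coding and selection bias.** The search rule in Appendix A.4 is posterior matching, which originates with Horstein [6] and was developed by Shayevitz and Feder [7]. Shayevitz [8] uses it for lossy compression with feedforward, the closest precedent for our lower bound. Gretta and Price [9] analyze a related rule for noisy binary search. The chain-rule argument in Appendix A.2 follows the pattern of feedforward converses [10] and of information bounds on regret and selection bias [11, 12]. We add the reduction from tail reversal to cutoff selection, the solution (2) of the resulting problem, and its realization by token probabilities.

**Varentropy.** Reeb and Wolf [13] find the largest varentropy on a given alphabet. Proposition 1 is a lower bound. Integer support sizes play a similar role in the information diagrams of Harremoës and Topsøe [14].

## 5 Discussion and Limitations

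**Direction of the comparison.** For long responses under raw sampling, Tail entropy can exceed Tail NLL only slightly on average. Tail NLL can still be much larger than Tail entropy [1], so the scores need not rank answers alike. The conformal guarantee in [1] does not depend on this comparison.

**Scope.** The lower bounds use designed models, and we make no claim that trained models approach them. Under truncation, we compare surprise with $c_t$, which leaves out the decoder drift $c_t-H(p_t)$. When $m$ is bounded, Theorem 1 determines the constant only up to a universal factor. We have not optimized the additive constant in (3).

## Appendix A Complete proofs

### A.1 Proof of Proposition 1

Put $f(p)=p\log(jp)\log((j+1)p)$ and $\delta=\log(1+1/j)\le\log2$. Summing over the support gives

$$
\sum_if(p_i)=v-(H-\log j)(\log(j+1)-H),
$$

so we must show that this sum is nonnegative.

We have $f''(p)=[2+\log(j(j+1)p^2)]/p$. Thus $f$ is convex for $p\ge p_0=1/(e\sqrt{j(j+1)})$, a range that contains $1/j$ and $1/(j+1)$. The tangents at these two points give

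$$
f(p)\ge\delta\left(p-\frac1j\right),\qquad f(p)\ge\delta\left(\frac1{j+1}-p\right)\qquad(p\ge p_0).
$$

For $p<p_0$, the two logarithms in $f$ are below $-1-\delta/2$ and $-1+\delta/2$. Hence $f(p)\ge(1-\delta^2/4)p\ge\delta p$.

Let $n$ count the probabilities that are at least $p_0$. If $n\le j$, the first tangent gives $\sum_i f(p_i)\ge\delta(1-n/j)\ge0$. If $n\ge j+1$, the second gives $\sum_i f(p_i)\ge\delta(n/(j+1)-1)\ge0$. ∎

### A.2 The rate function and an information inequality

Let

$$
\kappa(x)=\frac{h'(x)}{g'(x)}=\frac{2\operatorname{artanh}(1-2x)}{1-2x},\qquad\kappa(1/2)=2 .
$$

This function is symmetric about $1/2$ and decreases strictly from $\infty$ to $2$ on $(0,1/2]$. Integrating $h'=\kappa g'$ from $a$ to $\min\{b,1-b\}$ gives, for admissible pairs,

$$
2d\le\kappa(b)\,d\le I\le\kappa(a)\,d. \tag{7}
$$

**Proof of Proposition 2.** Part 4 follows from (2). The pair $(0,1/2)$ gives the lower bound in part 1, and (7) gives $\Phi\le\rho/2$. If $n$ denotes the minimum in (2), then

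$$
nd\le ng(b)=\left(\frac1{nb}+\frac1{n(1-b)}\right)^{-1}\le\left(\frac1k+\frac1{L-k}\right)^{-1}=Lg(\beta).
$$

When $\rho\ge Lh(\beta)$, the pair $(0,\beta)$ gives equality. Conversely, approaching equality forces $nb\to k$, $n(1-b)\to L-k$ and $a\to0$, so $\rho\ge nI\to Lh(\beta)$. This proves part 2.

For part 3, fix $a<b=1/2$. Eventually $n=\rho/I$, so $\Phi\ge\rho/\kappa(a)$. Now let $a\uparrow1/2$. ∎

**Lemma A.1 (Selection by a short message).** *Let $M$ be a finite random variable of entropy at most $\rho$, with any dependence on the tokens. Let $Z_t\in\{0,1\}$ be a function of $(M,Y_{<t})$, and suppose $\sum_t\mathbb EZ_t=k\in(0,L)$. For martingale differences $\xi_t$ in the token filtration with $\sum_t\mathbb E\xi_t^2=\Sigma$,*

$$
\Bigl|\sum_t\mathbb E\,\xi_tZ_t\Bigr|\le\sqrt{\Phi_{k,L}(\rho)\,\Sigma}.
$$

*Proof.* **Step 1: pass to posterior increments.** Put $b_t=\mathbb E[Z_t\mid Y_{<t}]$ and $\pi_t=\mathbb E[Z_t\mid Y_{\le t}]$. Then $\mathbb E\xi_tZ_t=\mathbb E\xi_t(\pi_t-b_t)$. By Cauchy–Schwarz, it suffices to prove

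$$
\Gamma:=\sum_t\mathbb E(\pi_t-b_t)^2=\sum_t\mathbb E[g(b_t)-g(\pi_t)]\le\Phi_{k,L}(\rho).
$$

The quantity $\mathbb E[h(b_t)-h(\pi_t)]$ is the mutual information of $Z_t$ and $Y_t$ given $Y_{<t}$. It is at most the corresponding information of $M$ and $Y_t$. The chain rule therefore gives

$$
\sum_t\mathbb E[h(b_t)-h(\pi_t)]\le\rho. \tag{8}
$$

Replacing $Z_t$ by $1-Z_t$ if necessary, assume $\beta=k/L\le1/2$. Concavity of $g$ gives $\Gamma\le Lg(\beta)$, which settles the case $\rho\ge Lh(\beta)$. Assume now that $\rho<Lh(\beta)$.

**Step 2: introduce a multiplier.** For $a\in(0,1/2)$, put $\lambda=1/\kappa(a)$ and $u=g-\lambda h$. The function $u$ decreases on $[0,a]$ and increases on $[a,1/2]$, with $u'(a)=u'(1/2)=0$. Its second derivative $\lambda/g-2$ decreases strictly on $(0,1/2]$, and so vanishes at a single point $x_0\in(a,1/2)$.

Define $\phi=(u-u(a))\mathbf 1_{[a,1-a]}$. This function is nonnegative, symmetric, and largest at $1/2$. It is convex on $[0,x_0]$ and concave on $[x_0,1/2]$. Moreover, $u-\phi$ is convex on $[0,1]$. Jensen's inequality gives $\mathbb E[u(b_t)-u(\pi_t)]\le\mathbb E\phi(b_t)$. Together with (8), this yields

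$$
\Gamma\le\lambda\rho+\sum_t\mathbb E\phi(b_t).
$$

**Step 3: bound $\phi$ by a line.** Let $\psi(x)=x\phi'(x)-\phi(x)$. We have $\psi(a)=0$, $\psi(1/2)<0$, and $\psi'=x\phi''$ on $(a,1/2)$. Thus $\psi$ has a unique zero $z_a\in(a,1/2)$, and $z_a>x_0$. This zero is simple, so it depends continuously on $a$.

Put $b=\max\{\beta,z_a\}$. The tangent to $\phi$ at $b$ has nonnegative slope and intercept $-\psi(b)\ge0$. It dominates $\phi$ on $[x_0,1/2]$ by concavity. It dominates on $[0,x_0]$ by convexity, since it does so at both endpoints. It dominates on $[1/2,1]$ because it is nondecreasing. Its value at $\beta$ is $\beta\phi(b)/b$, whether $b=\beta$ or $b=z_a$.

The pair $(a,b)$ is admissible, and $\phi(b)=d-\lambda I$. Since $\sum_t\mathbb Eb_t=k$, setting $n=k/b$ gives

$$
\Gamma\le nd+\lambda(\rho-nI).
$$

**Step 4: choose the multiplier.** As $a\uparrow1/2$, we have $nI\to0$. As $a\downarrow0$, we have $\psi(\beta)\to-\beta^2$, so eventually $b=\beta$, and $nI\to Lh(\beta)$. Some $a$ therefore gives $nI=\rho$. Since $b\ge\beta$, we also have $n\le(L-k)/(1-b)$. Hence $\Gamma\le nd\le\Phi_{k,L}(\rho)$. ∎

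### A.3 Rounding the cutoff: proofs of the upper bounds

For a set $Q$ of positions, put $F_Q(\eta)=\sum_{t\in Q}[(c_t-\eta)_+-(\ell_t-\eta)_+]$. The identities

$$
S_r(z)=\min_\eta\Bigl\{r\eta+\sum_t(z_t-\eta)_+\Bigr\},\qquad\sum_t(z_t-\eta)_+=\max_r\{S_r(z)-r\eta\}
$$

give the two inequalities in

$$
\max_{0\le r\le|Q|}\{S_r(\mathbf c_Q)-S_r(\boldsymbol\ell_Q)\}=\sup_\eta F_Q(\eta). \tag{9}
$$

**Lemma A.2 (Rounding to a grid).** *Let $\ell_t$ be any real function of $Y_{\le t}$, with $c_t,\xi_t,v_t,\Sigma$ defined from it as in Section 2. Let $x_1<\dots<x_N$ be a fixed grid with $c_t\in[x_1,x_N]$ for all $t$. Put $\omega(c)=(c-x_j)(x_{j+1}-c)$ on $[x_j,x_{j+1}]$, and $\Omega=\sum_t\mathbb E\omega(c_t)$. If $K\in\{0,\dots,L\}$ is a function of the trajectory with mean $k\in(0,L)$, then*

$$
\mathbb ED_K\le\left(\sqrt{\Phi_{k,L}(\log(N+1))}+2\right)\sqrt\Sigma+\sqrt\Omega .
$$

*Proof.* Let $j_t$ be the index of the grid point nearest to $c_t$, with ties rounded down. Put $Q_j=\{t:j_t=j\}$ and $\Xi_j=\sum_{t\in Q_j}\xi_t$. Membership in $Q_j$ is predictable, so $\sum_j\mathbb E\Xi_j^2=\Sigma$. In particular, $\mathbb E\max_j|\Xi_j|\le\sqrt\Sigma$.

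**Step 1: control cutoffs within one bin.** Fix $j<N$. Put $\delta=(x_{j+1}-x_j)/2$, $e_t=c_t-x_j$ and $Q_j^+=\{t\in Q_j:e_t>0\}$. On $Q_j^+$ we have $e_t\le\delta$ and $\delta e_t\le\omega(c_t)$. For these positions, define

$$
X_t=\frac{e_t}{\mathbb E_{t-1}(\ell_t-x_j)_+}\,(\ell_t-x_j)_+ .
$$

The prefactor lies in $(0,1]$. Thus $0\le X_t\le(\ell_t-x_j)_+$ and $\mathbb E_{t-1}X_t=e_t$. Given the prefix, $X_t$ is a 1-Lipschitz function of $\ell_t$.

For $y\ge0$, positions outside $Q_j^+$ contribute nonpositive terms to $F_{Q_j}(x_j+y)$. For $y\ge\delta$, all positions do. For $0\le y\le\delta$, Jensen's inequality gives

$$
F_{Q_j}(x_j+y)\le\sum_{t\in Q_j^+}\bigl[\mathbb E_{t-1}(X_t-y)_+-(X_t-y)_+\bigr]\le A_j'+A_j'',
$$

where

$$
A_j'=\Bigl|\sum_{t\in Q_j^+}\bigl[\mathbb E_{t-1}(X_t-\delta)_+-(X_t-\delta)_+\bigr]\Bigr|,
$$

$$
A_j''=\int_0^\delta\Bigl|\sum_{t\in Q_j^+}\bigl[P_{t-1}(X_t>z)-\mathbf 1\{X_t>z\}\bigr]\Bigr|\,dz .
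$$

Martingale orthogonality and Cauchy–Schwarz give

$$
\mathbb E(A_j')^2\le\mathbb E\sum_{t\in Q_j^+}v_t,\qquad
\mathbb E(A_j'')^2\le\delta\,\mathbb E\sum_{t\in Q_j^+}\int_0^\delta P_{t-1}(X_t>z)\,dz\le\mathbb E\sum_{t\in Q_j^+}\omega(c_t).
$$

For $j=N$, we simply have $F_{Q_N}(\eta)\le0$ when $\eta\ge x_N$.

For $\eta\le x_j$, write

$$
F_{Q_j}(\eta)=-\Xi_j+\sum_{t\in Q_j}[(\eta-c_t)_+-(\eta-\ell_t)_+].
$$

The same argument applied to $-\ell_t$ bounds the last sum, using $Q_j^-=\{t\in Q_j:c_t<x_j\}$.

Let $A$ be the largest of all the resulting bounds $A'+A''$. The sets $Q_j^\pm$ are disjoint. Bounding each of $\max A'$ and $\max A''$ by a root sum of squares therefore gives $\mathbb EA\le\sqrt\Sigma+\sqrt\Omega$. For every $j$ and every $\theta\in[0,1]$,

$$
\sup_\eta F_{Q_j}(\eta)\le\max\{0,-\Xi_j\}+A\le-\theta\Xi_j+|\Xi_j|+A. \tag{10}
$$

**Step 2: randomize the boundary bin.** Let $J\ge1$ be the least index with $|\{t:j_t>J\}|\le K$. Choose $\theta\in[0,1]$ so that $K=|\{t:j_t>J\}|+\theta|Q_J|$.

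The $K$ largest entries of $\mathbf c$ consist of all bins above $J$ and the $\theta|Q_J|$ largest entries in bin $J$. Making the analogous selection from $\boldsymbol\ell$ bounds $S_K(\boldsymbol\ell)$ from below. By (9) and (10),

$$
D_K\le-\sum_{j>J}\Xi_j-\theta\Xi_J+\max_j|\Xi_j|+A .
$$

Given the trajectory, let $M=J-1$ with probability $\theta$ and $M=J$ otherwise. Put $Z_t=\mathbf 1\{j_t>M\}$. Then $M$ takes at most $N+1$ values, $\sum_t\mathbb EZ_t=k$, and

$$
\mathbb ED_K\le-\sum_t\mathbb E\xi_tZ_t+2\sqrt\Sigma+\sqrt\Omega .
$$

Lemma A.1 completes the proof. ∎

**Proof of (3) and (5).** Under raw sampling, use the grid $x_j=\log j$ for $1\le j\le V$. Proposition 1 gives $\Omega\le\Sigma$, which proves (3).

In either class, we may instead use a grid of spacing $2\sigma$ with $\lceil(\log V)/(2\sigma)\rceil+1$ points. Then $\omega\le\sigma^2$, so $\Omega\le L\sigma^2$. Taking the better available grid proves (5). ∎

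**Proof of Corollary 1.** Let the stopping times be $\tau_1\le\tau_2$. Multiply $\ell_t$ by the predictable indicator $\mathbf 1\{\tau_1<t\le\tau_2\}$. This does not increase $\Sigma$, and it preserves $\omega(c_t)\le v_t$ for the logarithmic grid.

Apply Lemma A.2 with $K$ maximizing $D_r$, and use $\Phi(\rho)\le\rho/2$. This gives

$$
\mathbb E\max_rD_r\le\left(\sqrt{\tfrac12\log(V+1)}+3\right)\sqrt\Sigma .
$$

In the excluded cases $\mathbb EK\in\{0,L\}$, the left side is zero.

Masked positions contribute nothing to $F$ in (9). Deleting position $\tau_2$ changes $F$ by at most $\max_t|\xi_t|$, whose mean is at most $\sqrt\Sigma$. ∎

### A.4 Constructing a reversal

An $(N,\mu,s)$-*ladder* is a list of next-token rules $(p,q)$, numbered $0,\dots,N+1$, with three properties.

- Every possible surprise under rule $j$ is at most every possible surprise under rule $j+1$.
- Rules $0$ and $N+1$ have constant surprise.
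- Under each other rule, the token determines a bit $B\sim\mathrm{Ber}(\mu)$. Its centered surprise is $-sU$, where $s>0$ and $U=(B-\mu)/\sqrt{g(\mu)}$.

Given $\mu\in(0,1)$ and $a\in[0,1/2)$, let $Z$ be the bit $B$ flipped with probability $a$. Its mean is $b=a+(1-2a)\mu$, and $(a,b)$ is admissible. The two bits have mutual information $I$, and $d=(1-2a)^2g(\mu)$.

Put $\zeta=(Z-b)/\sqrt{g(b)}$ and $\varrho=\sqrt{d/g(b)}$. The joint law of $(Z,B)$ has density

$$
r(Z,B)=1+\varrho\,\zeta\,U
$$

with respect to the product of its marginals.

**Lemma A.3 (Posterior matching on a ladder).** *Fix $\varepsilon\in(0,1)$. Consider a sequence of ladders with $N\to\infty$ and $\mu\to\mu_*\in(0,1)$, together with parameters $a,k,L$ and integers $n\ge1$ such that $nI\le(1-\varepsilon)\log N$. Assume one of the following.*

- *(i) $n\le\min\{k,L-k\}$.*
- *(ii) $n\to\infty$, $\liminf d>0$, $nb\le(1-\varepsilon)k$ and $n(1-b)\le(1-\varepsilon)(L-k)$.*

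*Then there are models using only the ladder's rules with $\Sigma=ns^2$ and $\mathbb ED_k\ge(1-o(1))\sqrt{nd\,\Sigma}$.*

*Proof.* Since $b$ lies between $\mu$ and $1/2$, the quantity $g(b)$ stays bounded away from zero.

**Step 1: define the model.** Start from the density $f_0=1$ on $[0,1]$. At time $t\le n$, let $\tau_t$ be the least $b$-quantile of $f_{t-1}$, and use rule $j_t=\lceil N\tau_t\rceil$. After observing the bit $B_t$, set

$$
f_t(x)=f_{t-1}(x)\,r(\mathbf 1\{x<\tau_t\},B_t).
$$

This is again a probability density.

In the last $L-n$ positions, use only rules $0$ and $N+1$. Choose how many of each to use so as to maximize $D_k$, which is determined by this choice and the first $n$ tokens. The bits $B_1,\dots,B_n$ are independent $\mathrm{Ber}(\mu)$ variables, and $\Sigma=ns^2$.

**Step 2: couple the bits to a hidden cutoff.** Draw $\Theta$ uniformly from $[0,1]$. Successively put $Z_t=\mathbf 1\{\Theta<\tau_t\}$ and draw $B_t$ from the law of $B$ given $Z=Z_t$.

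By induction and Bayes' rule, $f_t$ is the posterior density of $\Theta$. Given $B_{<t}$, the pair $(Z_t,B_t)$ therefore has the law of $(Z,B)$. The bits thus have the same joint law as in Step 1, and we may analyze the model in this coupling.

Let $\mathcal G_t=\sigma(\Theta,B_{\le t})$. Then $\mathbb E[U_t\mid\mathcal G_{t-1}]=\varrho\zeta_t$. The sum $\sum_{i\le t}U_i$ has independent terms, and $\sum_{i\le t}(U_i-\varrho\zeta_i)$ is a $\mathcal G$-martingale. Each has $L^2$ norm at most $\sqrt n$. Subtracting them gives

$$
\Bigl\|\sum_{i\le t}\zeta_i\Bigr\|_2\le\frac{2\sqrt n}{\varrho}\qquad(t\le n). \tag{11}
$$

**Step 3: show that $N$ levels suffice.** Put $\iota_t=\log r(Z_t,B_t)$, so that $\log f_t(\Theta)=\sum_{i\le t}\iota_i$. The inequalities $r\log r\le r(r-1)$ and $r\log^2r\le(r-1)^2$ give

$$
\mathbb E\iota_t=I\le\varrho^2,\qquad \mathbb E\iota_t^2\le\varrho^2 .
$$

Since $Z_t$ is binary, $\mathbb E[\iota_t\mid\mathcal G_{t-1}]=I+\alpha\zeta_t$ for a constant $\alpha$. This conditional mean is a relative entropy, so it is nonnegative at both values of $\zeta_t$. Those values have opposite signs and magnitudes at least $\sqrt{g(b)}$. Hence $|\alpha|\le I/\sqrt{g(b)}$. Orthogonality, (11) and (7) now give

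$$
\|\log f_t(\Theta)-tI\|_2\le\varrho\sqrt n+2\varrho\sqrt{n/g(b)}=O(\sqrt{nd})=O(\sqrt{\log N}).
$$

Define $Z_t'=\mathbf 1\{j_t>\lceil N\Theta\rceil\}$. Then $Z_t'\le Z_t$. The two differ only if $\Theta$ lies in the cell $((j_t-1)/N,\,j_t/N]$, which is determined by $B_{<t}$. The part of this cell where $f_{t-1}\le N^{1-\varepsilon/2}$ has posterior mass at most $N^{-\varepsilon/2}$. By Chebyshev's inequality, uniformly in $t\le n$,

$$
P(Z_t'\ne Z_t)\le N^{-\varepsilon/2}+P\bigl(f_{t-1}(\Theta)>N^{1-\varepsilon/2}\bigr)=o(1). \tag{12}
$$

**Step 4: compute the reversal.** Put $G=\sum_{t\le n}U_tZ_t'$. The indicator $Z_t'$ is $\mathcal G_{t-1}$-measurable. On $\{Z_t'=1\}$, the conditional mean of $U_t$ is $\sqrt d/b$. By (12),

$$
\mathbb EG=\frac{\sqrt d}b\sum_{t\le n}P(Z_t'=1)=(1-o(1))\,n\sqrt d .
$$

Let $\nu=\sum_{t\le n}Z_t'$, and let $E$ be the event that $\nu\le k$ and $n-\nu\le L-k$. On $E$, one available completion uses rule $N+1$ exactly $k-\nu$ times. Those positions, together with $\{t:Z_t'=1\}$, form a top-$k$ set for both $\mathbf c$ and $\boldsymbol\ell$. The model uses the best completion, so $D_k\ge sG$ on $E$.

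Both $|D_k|$ and $s|G|$ are always at most $s\sum_{t\le n}|U_t|$. By Cauchy–Schwarz,

$$
\mathbb ED_k\ge s\,\mathbb EG-2sn\sqrt{P(E^c)}.
$$

In case (i), $P(E^c)=0$. In case (ii), equations (11) and (12) give $\mathbb E|\nu-nb|=o(n)$. The two constraints have slack at least $\varepsilon nb$ and $\varepsilon n(1-b)$, so $P(E^c)\to0$. Since $d$ is bounded away from zero in this case, the error term is $o(sn\sqrt d)$. ∎

**Lemma A.4 (Choice of parameters).** *Let $k,L-k,N\to\infty$, and fix $\varepsilon\in(0,1/4)$. Along a subsequence, there are $\mu_*\in(0,1)$ and integers $n$ with $\liminf n/\min\{k,L-k\}>0$ that have the following property. For every sequence $\mu\to\mu_*$, some choice of $a$ eventually satisfies the hypotheses of Lemma A.3, and*

$$
nd\ge(1-3\varepsilon-o(1))\,\Phi_{k,L}(\log N).
$$

*Proof.* The statement is symmetric under $(k,b,\mu)\mapsto(L-k,1-b,1-\mu)$, so assume $k\le L/2$. Put $\rho=\log N$. Pass to a subsequence on which $k/L\to\beta\in[0,1/2]$ and $\rho/k\to R\in[0,\infty]$.

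Suppose first that $R=0$. Take $\mu_*=1/2$ and $n=k$. As $a$ runs from $0$ to $1/2$, the information $I$ passes continuously from $h(\mu)$ to $0$. Choose $a$ with $nI=(1-\varepsilon)\rho$. Then $d\le I/2\to0$, so $a\to1/2$. By (7), $nd\sim(1-\varepsilon)\rho/2\ge(1-\varepsilon)\Phi_{k,L}(\rho)$. Case (i) applies.

Now suppose that $R>0$. We find a fixed admissible pair $(a_*,b_*)$ whose objective in (2) is at least $(1-\varepsilon-o(1))\Phi_{k,L}(\rho)$.

- If $R=\infty$, take $a_*=0$ and $b_*=\max\{\beta,\varepsilon\}$. The objective is asymptotic to $k(1-b_*)$, while $\Phi_{k,L}(\rho)\le k(1-k/L)$.
- If $R<\infty$, take pairs whose objectives are $(1-o(1))\Phi_{k,L}(\rho)$. By Proposition 2, these objectives are at least a constant times $k$. By (7), they are at most $\min\{\rho/\kappa(b),\,kd/b\}$. Thus $b$ stays away from $0$ and $1$, and $d$ stays away from $0$. A subsequence converges to an admissible pair. The ratios $d/b$, $d/(1-b)$ and $d/I$ converge to positive limits, so this pair also has objective $(1-o(1))\Phi_{k,L}(\rho)$.

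With $I_*=h(b_*)-h(a_*)$, take

$$
\mu_*=\frac{b_*-a_*}{1-2a_*},\qquad a=a_*,\qquad n=\left\lfloor(1-2\varepsilon)\min\left\{\frac k{b_*},\frac{L-k}{1-b_*},\frac\rho{I_*}\right\}\right\rfloor .
$$

If $\mu\to\mu_*$, then $b$, $d$ and $I$ converge to their values at $(a_*,b_*)$. The information constraint and case (ii) eventually hold, and the bound on $nd$ follows. ∎

### A.5 Token probabilities and proofs of the lower bounds

**Lemma A.5 (Realizing a ladder).** *Fix $\mu_*,\varepsilon\in(0,1)$. Let $V\to\infty$, let $\gamma>0$ be bounded, and suppose $\gamma N=o(\log V)$. For large $V$, there is a truncated-sampling $(N,\mu,\gamma\sqrt{g(\mu)})$-ladder on $V$ tokens with $\mu\to\mu_*$. If $N\le V^{1-\varepsilon}$, there is also such a raw-sampling ladder.*

*Proof.* Take $n_0=\lceil\log V\rceil$ tokens of weight $1$, marked $B=0$. Take $n_1=\lceil n_0e^{-\gamma}\mu_*/(1-\mu_*)\rceil$ tokens of weight $e^\gamma$, marked $B=1$. The total weight is $W=O(\log V)$, and $\mu=n_1e^\gamma/W\to\mu_*$.

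After normalization, the surprise is $\log W-\gamma B$, whose centered value is $-\gamma\sqrt{g(\mu)}\,U$. Splitting every token into $m$ equal copies adds $\log m$ to the surprise. In both ladders, rule $0$ is a point mass.

*Raw sampling.* Rule $j$ uses $m_j$ copies, where $m_1=1$ and $m_{j+1}=\lceil e^\gamma m_j\rceil$. The surprise ranges are then ordered, and induction gives $m_j\le je^{\gamma(j-1)}$. Rule $N+1$ is uniform on $\lceil Wm_N\rceil$ tokens. No rule needs more than $V^{1-\varepsilon+o(1)}$ tokens.

*Truncated sampling.* Put $y_j=e^{\gamma(j-1)}$. Rule $j$ retains $\lfloor y_j\rfloor$ copies of each token, and gives each copy its weight divided by $Wy_j$ as scored probability. The remaining mass is less than $1/y_j$. Spread it evenly over $\lceil W\rceil$ discarded tokens, each of which is then less probable than every retained token.

The surprises $\log(Wy_j)-\gamma B$ have ordered ranges. Rule $N+1$ is uniform on $\lceil Wy_N\rceil$ tokens. No rule needs more than $V^{o(1)}$ tokens. ∎

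In the next two proofs, it suffices to obtain the lower bound along a further subsequence of any given subsequence. We may therefore apply Lemma A.4.

**Proof of Theorem 1.** Suppose $m\to\infty$. The upper bound in (4) follows from (3) and Proposition 2. For the lower bound, take $N=\lfloor V^{1-\varepsilon}\rfloor$ and $\gamma=1/N$. Choose $\mu_*$ and $n$ by Lemma A.4, and a raw-sampling ladder by Lemma A.5. Lemma A.3 gives

$$
C^2\ge(1-3\varepsilon-o(1))\,\Phi_{k,L}(\log N)\ge(1-4\varepsilon-o(1))\,\Phi_{k,L}(\log V).
$$

Letting $\varepsilon\downarrow0$ proves (4).

Since $m\ge\log2$, inequality (3) gives $C=O(\sqrt m)$ for all parameters. By (4) and Proposition 2, $C\ge\sqrt m/4$ once $m$ exceeds a universal constant. It remains to bound $C$ below by a positive constant.

Draw the first token from $(0.8,0.2)$, whose entropy $H_1$ is less than $\log2$. Use a point mass at step two after the common token, and a fair coin after the rare token. Append $k-1$ fair coins and $L-k-1$ point masses.

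On both branches, $S_k(\boldsymbol\ell)=\ell_1+(k-1)\log2$. The sum $S_k(\mathbf c)$ equals $H_1+(k-1)\log2$ on the common branch and $k\log2$ on the rare branch. Hence $\mathbb ED_k=0.2(\log2-H_1)$ and $\sqrt\Sigma=0.4\log4$, which gives $C>1/15$. ∎

**Proof of Theorem 2.** The assumptions imply $N_*\to\infty$. The upper bound in (6) follows from (5) and Proposition 2.

Put $N=\lfloor N_*^{1-\varepsilon}\rfloor$, and take $\mu_*$ and $n$ from Lemma A.4. Since $k/L\to\beta\in(0,1)$, we have $L/n=O(1)$. Set

$$
\gamma=(1-\varepsilon)\,\sigma\sqrt{\frac{L}{n\,g(\mu_*)}}=O(\sigma).
$$

Then $\gamma$ is bounded and $\gamma N=O(N_*^{-\varepsilon}\log V)=o(\log V)$. Under raw sampling, we also have $N\le V^{1-\varepsilon}$. Lemmas A.5 and A.3 therefore give a model in the required class with

$$
\Sigma=n\gamma^2g(\mu)=\bigl((1-\varepsilon)^2+o(1)\bigr)L\sigma^2,\qquad
\mathbb ED_k\ge\sqrt{(1-4\varepsilon-o(1))\,\Phi_{k,L}(\log N_*)\,\Sigma}.
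$$

Eventually $\Sigma\le L\sigma^2$. Dividing by $k$ and letting $\varepsilon\downarrow0$ proves (6). ∎

**Proof of Theorem 3.** Put $\beta=w_1/w$, $N=3^L$ and $\gamma=N^{-2}$. Give weight $e^\gamma$ to $w_1$ tokens marked $B=1$, and weight $1$ to $w-w_1$ tokens marked $B=0$. The total weight $W$ lies in $[w,we^\gamma]$.

For $1\le j\le N$, rule $j$ assigns each of these tokens its weight times $e^{-\gamma j}/W$. Rules $j=0$ and $j=N+1$ assign each of them $e^{-\gamma j}/w$. The last token receives the remaining mass, which is at most $\gamma(N+1)=o(1)$. For large $L$, top-$w$ sampling therefore discards it.

The surprises are $\log w$ under rule $0$, then $\log W+\gamma(j-B)$ under rule $j$, and $\log w+\gamma(N+1)$ under rule $N+1$. This is a ladder with $\mu\to\beta$ and $s=\gamma\sqrt{g(\mu)}$.

Fix $\varepsilon\in(0,1/4)$, and take $a=0$ and $n=\lfloor(1-2\varepsilon)L\rfloor$. Then $nI\le L\log2\le(1-\varepsilon)\log N$, and case (ii) of Lemma A.3 holds for large $L$. Since $nd\sim(1-2\varepsilon)Lg(\beta)$, letting $\varepsilon$ tend to zero sufficiently slowly gives the lower bound. Inequality (1) gives the matching upper bound. ∎
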